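# Stochastic Coordinate Descent Methods for Regularized Losses of Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Kong, Chu and Wu give one Stochastic Coordinate Descent (SCD) algorithm for smooth losses and another for nonsmooth losses. We ask what it costs not to be told, feature by feature, which kind of loss one is facing. We first show that componentwise line search is far from optimal between the two cases. We then present a single accelerated algorithm that learns both its stepsizes and its sampling probabilities, given only the diameters of the blocks. For every convex loss, its error is bounded by the usual initial term plus two explicit terms, with no logarithmic factor. For blocks of large dimension, the first term is unavoidable even when the smoothness of every block is known. The second is the cost of locating the rough blocks. Apart from its few largest summands, it is unavoidable for methods that leave a block alone until it has shown a gradient. This cost is of lower order for every Hölder exponent below one, whereas for smooth losses it can cancel the whole benefit of importance sampling.

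**Keywords:** Coordinate Descent Algorithms, Universal Methods, Importance Sampling, Lower Bounds.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_m,y_m)$ be labelled examples. Training a regularized predictor on them leads to the convex problem

$$\min_{w\in Q_1\times\dots\times Q_N}\ F(w)=f(w)+\sum_{i=1}^N\psi_i(w_i). \tag{1}$$

Here $w_i$ is the weight of one feature or of one block of features, $\psi_i$ is a simple regularizer, and $f$ is the total loss. A basic family is

$$f(w)=\sum_{l=1}^m\max\{0,\,1-y_l\langle w,x_l\rangle\}^{1+\nu},\qquad 0\le\nu\le1. \tag{2}$$

Tao et al. [19] treat the two ends of this family separately. For $\nu=1$ they estimate componentwise Lipschitz constants by line search, and for $\nu=0$ they use dual averaging. Features are sampled uniformly in both cases.

The user must therefore classify the loss in advance, although the right answer may depend on the feature. With sparse data and mixed losses, some features meet kinks and others never do. It may also depend on the accuracy, since a slightly smoothed hinge behaves like a hinge for a long time. Can one algorithm discover how rough each feature is and divide its effort accordingly? What must it pay for the discovery?

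For full gradients, universal methods adapt to unknown smoothness at no cost in order [15,8,18], and there are accelerated variants with one stepsize per coordinate [6]. Less is known for SCD. Optimized sampling is available for smooth losses [1,16] and nonsmooth losses [3,4], but it is computed from known constants. Bandit methods learn the sampling for Lipschitz losses, at the nonsmooth rate [13]. Adaptation to unknown constants of a smooth loss is studied in [14,10,17]. The idea of a universal coordinate method goes back, as we recall, to talks of Fercoq and Richtárik. The closest analysis between the two ends is that of Maia and Gutman [12], who obtain the rate $O(T^{-\nu})$ after $T$ steps, using known Hölder constants.

In this paper we obtain the optimal rate $O(T^{-(1+3\nu)/2})$ with no smoothness information. The result allows an arbitrary modulus of continuity for each block and competes with the best division of the $T$ steps among the blocks. We also bound, from above and below, the extra error caused by having to learn this division. To our knowledge, neither result was previously available.

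Section 2 presents the algorithm and Section 3 the lower bounds. Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 SCD Algorithms for Losses of Unknown Smoothness

We write $\nabla f(w)$ for a fixed selection of subgradients and $\nabla_if(w)$ for its $i$-th block. Norms are Euclidean. We let $w^*$ solve (1) and put $F^*=F(w^*)$.

**Assumption 2.1.** *Each $Q_i$ is compact and convex with diameter at most $1$, and $\psi_i$ is convex and continuous on it. The loss $f$ is finite and convex on a neighborhood of $Q=\prod_iQ_i$. There are continuous, concave, nondecreasing functions $\omega_i:[0,\infty)\to[0,\infty)$ such that*

$$\|\nabla_if(w')-\nabla_if(w)\|\le\omega_i(\|w_i'-w_i\|)$$

*whenever $w,w'\in Q$ differ only in block $i$.*

The diameter condition is met by rescaling each block. The last condition excludes no loss, because large constant functions satisfy it. We call $(\omega_1,\dots,\omega_N)$ a *profile*. For (2) one can take $\omega_i(h)=M_ih^\nu$ with $M_i=(1+\nu)\sum_l\|x_{l,i}\|^{1+\nu}$. Concavity and monotonicity give, for all $h\ge0$ and $\rho>0$,

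$$\min\{1,h/\rho\}\,\omega_i(\rho)\le\omega_i(h)\le(1+h/\rho)\,\omega_i(\rho). \tag{3}$$

A natural first candidate is Algorithm 2 of [19], which we read, as its authors describe it, as coordinatewise ISTA with backtracking. For scalar blocks and $\psi_i=0$, its step $d$ minimizes $\nabla_if(w)d+Ld^2/2$ over the feasible steps. The number $L>0$ is chosen so that

$$f(w+de_i)\le f(w)+\nabla_if(w)\,d+Ld^2/2. \tag{4}$$

**Theorem 2.1.** *For each $\nu\in(0,1]$ there is $c_\nu>0$ with the following property. For every $T\ge1$, some convex $f$ on $[0,1]^2$ with profile $\omega_1(h)=\omega_2(h)=2h^\nu$ satisfies $f(w^T)-\min f\ge c_\nu T^{-\nu}$ after any $T$ such steps from $w^0=0$. This holds however the coordinates and the constants $L$ satisfying (4) are chosen.*

For $\nu<1/2$, line search is thus slower than a method that ignores smoothness altogether. The difficulty is that (4) never allows an increase of $f$. Our algorithm accepts every step and records the excess curvature it meets in a number $H_i$. This number then controls both the stepsize of block $i$ and how often the block is drawn.

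Put $a_t=t+4N$ and $A_t=a_t(a_t-1)/2$, so that $A_{t+1}=A_t+a_t$.

**Algorithm 1. Universal SCD**

Initialize $z^0=w^0\in Q$, $H^0=0\in\mathbb R^N$ and $p^0=(1/N,\dots,1/N)$. For $t=0,1,\dots$:

1. Set $u^t=(A_tw^t+a_tz^t)/A_{t+1}$. Draw $i=i_t$ from $p^t$. Put $\alpha=a_t/p_i^t$ and $g=\nabla_if(u^t)$.
2. Let $z_i^{t+1}$ minimize $\alpha[\langle g,v\rangle+\psi_i(v)]+\frac12H_i^t\|v-z_i^t\|^2$ over $v\in Q_i$, keeping $z_i^t$ if it is a minimizer. The other blocks of $z$ are unchanged.
3. Set $w^{t+1}=u^t+\alpha(z^{t+1}-z^t)/A_{t+1}$.
4. With $d=z_i^{t+1}-z_i^t$ and $\xi=\alpha\langle\nabla_if(w^{t+1})-g,d\rangle$, set
$$H_i^{t+1}=\max\Big\{H_i^t,\ \frac{H_i^t+\xi}{1+\|d\|^2/2}\Big\}.$$
The other entries of $H$ are unchanged. Put $S^{t+1}=\sum_jH_j^{t+1}$.
5. Set $p^{t+1}=(1-\frac1{4N})p^t+\frac1{4N}q^{t+1}$, where $q_j^{t+1}=\frac1{2N}+\frac{H_j^{t+1}}{2S^{t+1}}$. If $S^{t+1}=0$, let $q^{t+1}$ be uniform.

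Steps 1–3 follow the accelerated scheme of [7,16], and Step 4 is a blockwise form of the balance equation of Rodomanov et al. [18]. The new ingredient is Step 5 and the analysis of its feedback on Step 4. The probabilities change gradually because this keeps $w^t$ feasible and lets the regularizer be handled exactly.

For linear predictors no full-dimensional operation is needed. As in [11,7], $u^t=z^t+\zeta^t/A_{t+1}$, where $\zeta^t=A_t(w^t-z^t)$ changes in one block per step. Similarly, $p^t-\frac1{2N}\mathbf 1$ can be stored as a combination of $H^t$ and a second vector that changes in one entry per step. A tree of partial sums then samples from $p^t$ in $O(\log N)$ time.

To state the rate, define $\varepsilon_i(n)=\omega_i(n^{-3/2})/\sqrt n$ for real $n>0$, and

$$\mathcal E(T)=\inf_{n_i>0,\ \sum_i n_i=T}\ \sum_{i=1}^N\varepsilon_i(n_i),\qquad\mathcal B(T)=\frac NT\sum_{i=1}^N\omega_i\Big(\frac NT\Big). \tag{5}$$

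For $\omega_i(h)=M_ih^{\nu_i}$ the summands are $M_in_i^{-(1+3\nu_i)/2}$ and $M_i(N/T)^{1+\nu_i}$.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for every $T\ge1$ and every profile satisfying Assumption 2.1, Universal SCD has*

$$\mathbf EF(w^T)-F^*\le\Big(\frac{4N}{T+4N}\Big)^2\big(F(w^0)-F^*\big)+C\big(\mathcal E(T)+\mathcal B(T)\big).$$

The quantity $\varepsilon_i(n)$ is the optimal order of error for block $i$ alone after $n$ gradients. Thus $\mathcal E$ is what one would obtain if the blocks did not interact and an informed user divided the budget among them.

For $T\ge N$, (3) shows that both $\mathcal E(T)$ and $\mathcal B(T)$ are at most $\sum_i\varepsilon_i(T/N)$. Learning the probabilities therefore never gives a worse order than dividing the budget equally.

## 3 Lower Bounds for SCD Algorithms

In this section $\psi_i=0$, $w^0=0$, and each $Q_i$ is the ball of diameter $1$ about the origin of $\mathbb R^n$. As usual for dimension-free bounds, $n$ is sufficiently large in terms of $N$, $T$ and the profile.

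A *method* is any randomized procedure that makes $T$ adaptive queries $(i,w)$ with $w\in Q$, receives $\nabla_if(w)$, and outputs $\hat w\in Q$. A loss is *admissible* for a profile if it satisfies Assumption 2.1 and $F(0)-F^*\le\sum_i\omega_i(1)$. For admissible losses and $T\ge N$, the initial term in Theorem 2.2 is at most $16\mathcal B(T)$, by (3). Below, $c>0$ denotes absolute constants.

**Theorem 3.1.** *Let $T\ge N$. For every profile and every method, even one designed for that profile, some admissible loss has $\mathbf EF(\hat w)-F^*\ge c\,\mathcal E(T)$.*

The term $\mathcal B$ has a different origin: a rough block may show no gradient until other blocks have moved. Call a method *local* if each query $(i,w)$ has $w_j=0$ for every block $j\ne i$ that has not yet returned a nonzero answer. This is weaker than the zero-respecting condition of [2], because the queried block may be probed anywhere. Universal SCD is local, as are the schemes of [1,7,14,16,19].

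**Theorem 3.2.** *Let $N\le T\le N^2/68$ and $k=\lceil16T/N\rceil$. Fix a profile, and let $b_1\ge\dots\ge b_N$ be the summands of $\mathcal B(T)$. For every local method, some loss admissible for a permutation of the profile has*

$$\mathbf EF(\hat w)-F^*\ge c\sum_{i\ge k}b_i.$$

Both proofs are unchanged if each answer also includes the change in $f$ caused by setting the queried block to zero. They therefore cover line search tests such as (4).

Universal SCD makes two queries per step, and halving $T$ multiplies $\mathcal E$ and $\mathcal B$ by at most $4$. We obtain the following.

**Corollary 3.1.** *In the range of Theorem 3.2, consider local methods that know the profile only up to a permutation. Their minimax error lies between*

$$c\Big(\mathcal E(T)+\sum_{i\ge k}b_i\Big)\quad\text{and}\quad C'\Big(\mathcal E(T)+\sum_{i\ge1}b_i\Big),$$

*where $C'$ is absolute. Universal SCD attains the upper bound with no knowledge of the profile.*

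The two sums differ in $O(T/N)$ of their $N$ terms. In large scale learning, the number of passes $T/N$ is typically far smaller than $N$.

## 4 Examples

The following comparisons are consequences of the theorems. We report no numerical experiments.

**A Common Exponent.** Let $\omega_i(h)=M_ih^\nu$ and $\gamma=(1+3\nu)/2$. Then

$$\mathcal E(T)=\Big(\sum_iM_i^{1/(1+\gamma)}\Big)^{1+\gamma}T^{-\gamma},\qquad\mathcal B(T)=(N/T)^{1+\nu}\sum_iM_i.$$

For $\nu<1$ we have $\mathcal B=o(\mathcal E)$ as $T\to\infty$. At $\nu=0$ we recover the rate $(\sum_iM_i^{2/3})^{3/2}T^{-1/2}$, which [4] obtains by sampling according to known constants. For $0<\nu<1$, the exponent $\gamma$ exceeds the exponent $\nu$ of [12] and of Theorem 2.1 by $(1+\nu)/2$. At $\nu=1$ we obtain the accelerated rate of [7], in terms of the diameters, without the Lipschitz constants.

**Few Relevant Blocks.** Suppose an admissible loss depends on only $J$ blocks, each with modulus $Mh^\nu$. If these blocks are known, running Universal SCD on them gives error $O(MJ(J/T)^\gamma)$, which is optimal. If they are unknown and $N\le T\le NJ/68$, then $k\le J/4$. Corollary 3.1 now determines the minimax error of local methods as

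$$\Theta\Big(MJ\max\big\{(J/T)^\gamma,\ (N/T)^{1+\nu}\big\}\Big).$$

For $\nu<1$, not knowing the blocks costs only a constant factor once the number of passes reaches $(N/J)^{(1+3\nu)/(1-\nu)}$. At $\nu=0$ this is $N/J$ passes. For $\nu=1$ it costs a factor of order $(N/J)^2$ throughout the range, which is the entire gain of importance sampling over uniform sampling.

## 5 Conclusion

One SCD algorithm can serve smooth losses, nonsmooth losses and every mixture of them. Its error is that of the best informed division of work plus an explicit search cost. Several questions remain open: removing the $O(T/N)$ largest summands of $\mathcal B$, replacing diameters by distances to the solution, and exploiting strong convexity. We also do not know whether the lower bounds hold for scalar blocks, or whether Theorem 3.2 holds for nonlocal methods.

## Appendix

### Proof of Theorem 2.1

Put $\beta=1+\nu$ and choose $R>1$ with $R^\beta-1\ge\beta(R+1)$. Let $\delta=1/(2RT)$ and

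$$f(w)=|w_1-w_2|^\beta/\beta-\delta^\nu(w_1+w_2).$$

This loss has the stated profile. When coordinate $i$ is selected, put $r=(w_i-w_{3-i})/\delta$. Along this coordinate, $f$ equals $\delta^\beta\varphi(r)$ plus a constant, where $\varphi(r)=|r|^\beta/\beta-r$. The optimality of the step gives $\nabla_if(w)d\le-Ld^2$. By (4), the new value $r'$ therefore satisfies

$$\varphi(r')-\varphi(r)\le\tfrac12\varphi'(r)(r'-r)\le0.$$

We claim that $|r|\le R$ implies $|r'|\le R$. If $r'<-R$, then $\varphi(r')>\varphi(r)$, which is impossible. If $r'>R$, then $\varphi'(r)<0$, so $r<1$, and

$$\frac{|r'|^\beta-|r|^\beta}{\beta(r'-r)}\le\frac{1+\operatorname{sgn}(r)|r|^\nu}2.$$

For $r\le-1$, the left side is positive and the right side is not. For $|r|<1$, convexity makes the left side at least $(R^\beta-1)/(\beta(R+1))\ge1$, while the right side is below $1$. This proves the claim.

Every step thus has length at most $2R\delta$, so $w_1^T+w_2^T\le1$ and $f(w^T)\ge-\delta^\nu$. Since $f(1,1)=-2\delta^\nu$, the theorem holds with $c_\nu=(2R)^{-\nu}$. ∎

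### Proof of Theorem 2.2

Put $U=T+4N$, so that $a_t\le U$ for $t\le T$. Step 5 ensures

$$p_j^t\ge\frac1{2N},\qquad p_j^{t+1}\ge\Big(1-\frac1{4N}\Big)p_j^t. \tag{6}$$

For the selected block, write $H=H_i^t$, $H^+=H_i^{t+1}$ and $r=\|d\|\le1$. Step 4 gives

$$\xi-\tfrac12H^+r^2\le H^+-H,\quad\text{with equality if }H^+>H. \tag{7}$$

We use two lemmas. The first adapts the convex combination argument of [7,16] to changing probabilities.

**Lemma A.1.** *All $w^t$ and $u^t$ lie in $Q$, and*

$$A_T\big(\mathbf EF(w^T)-F^*\big)\le A_0\big(F(w^0)-F^*\big)+2\,\mathbf ES^T.$$

*Proof.* For every block $j$, selected or not,

$$A_{t+1}w_j^{t+1}=A_tw_j^t+a_tz_j^t+\frac{a_t}{p_j^t}(z_j^{t+1}-z_j^t).$$

Set $\kappa_j^0=A_0$, $\kappa_j^{t+1}=a_t/p_j^t$ and $\lambda_j^t=\kappa_j^t+a_t-\kappa_j^{t+1}$. By induction,

$$A_tw_j^t=\sum_{s<t}\lambda_j^sz_j^s+\kappa_j^tz_j^t,$$

and the coefficients sum to $A_t$. They are nonnegative. Indeed, $\lambda_j^0=A_1-Na_0>0$, and for $t\ge1$, (6) gives

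$$\frac{p_j^t\lambda_j^t}{a_t}=\frac{a_{t-1}p_j^t}{a_tp_j^{t-1}}+p_j^t-1\ge\Big(1-\frac1{4N}\Big)^2+\frac1{2N}-1\ge0.$$

Hence $w^t,u^t\in Q$. Define

$$V_t=A_t\big(f(w^t)-F^*\big)+\sum_j\Big[\sum_{s<t}\lambda_j^s\psi_j(z_j^s)+\kappa_j^t\psi_j(z_j^t)\Big].$$

By Jensen's inequality, $V_t\ge A_t(F(w^t)-F^*)$, with equality at $t=0$.

The subgradient inequalities at $u^t$ and at $w^{t+1}$ give

$$A_{t+1}f(u^t)\le A_tf(w^t)+a_tf(w^*)+a_t\langle\nabla f(u^t),z^t-w^*\rangle,$$

$$A_{t+1}f(w^{t+1})\le A_{t+1}f(u^t)+\alpha\langle g,d\rangle+\xi.$$

With $\ell_j(v)=\langle\nabla_jf(u^t),v\rangle+\psi_j(v)$, it follows that

$$V_{t+1}-V_t\le a_t\sum_j[\ell_j(z_j^t)-\ell_j(w_j^*)]+\alpha[\ell_i(z_i^{t+1})-\ell_i(z_i^t)]+\xi.$$

The first term on the right is the conditional expectation of $\alpha[\ell_i(z_i^t)-\ell_i(w_i^*)]$ given $i_0,\dots,i_{t-1}$. Therefore

$$\mathbf E[V_{t+1}-V_t]\le\mathbf E\big[\alpha(\ell_i(z_i^{t+1})-\ell_i(w_i^*))+\xi\big].$$

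Let $D=\|z_i^t-w_i^*\|$ and $D_+=\|z_i^{t+1}-w_i^*\|\le1$. By the three-point inequality for Step 2, the quantity in the last brackets is at most

$$\tfrac12H(D^2-D_+^2-r^2)+\xi=\tfrac12HD^2-\tfrac12H^+D_+^2+\tfrac12(H^+-H)(D_+^2+r^2)+\xi-\tfrac12H^+r^2.$$

By (7), this is at most $\frac12HD^2-\frac12H^+D_+^2+2(H^+-H)$. These terms telescope over the visits to each block. Since $H^0=0$, their total is at most $2S^T$. ∎

For an interval $I$ of iterations, put $Z_i(I)=\sum_{t\in I}\mathbf 1\{i_t=i\}/p_i^t$. Each summand has conditional mean one.

**Lemma A.2.** *Suppose $p_i^t\ge\underline p$ throughout $I=[t_1,t_2)\subseteq[0,T)$. Then, on that sample path and for every $\rho>0$,*

$$H_i^{t_2}\le H_i^{t_1}+\omega_i(\rho)\Big[\frac8{\rho\,\underline p^2}+U\sqrt{2Z_i(I)/\underline p}\Big].$$

*Proof.* Put $B=2\omega_i(\rho)/(\rho\underline p^2)$ and $\mu_t=U\omega_i(\rho)/p_i^t$. At a visit to block $i$ during $I$, (3) and $a_t^2\le2A_{t+1}$ give

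$$\xi\le\alpha r\,\omega_i(\alpha r/A_{t+1})\le\mu_tr+Br^2.$$

If $H^+>\max\{H,4B\}$, then (7) yields

$$H^+-H\le\mu_tr-\tfrac14H^+r^2\le\mu_t^2/H^+,$$

and so $(H^+)^2-H^2\le2\mu_t^2$. By induction,

$$(H_i^{t_2})^2\le\max\{H_i^{t_1},4B\}^2+2\sum_{t\in I:\,i_t=i}\mu_t^2.$$

The last sum is at most $U^2\omega_i(\rho)^2Z_i(I)/\underline p$. Taking square roots proves the lemma. ∎

It remains to bound $\mathbf ES^T$. Fix $n_i>0$ with $\sum_in_i=U$, put $\pi_i=n_i/U$, and fix $s>0$. Let $\sigma_i\ge1$ be the first $t$ with $H_i^t>\pi_is$. Define

$$I_i=[\sigma_i-1,\sigma_i+4N)\cap[0,T),\qquad I_i'=[\sigma_i+4N,T).$$

If $\sigma_i>T$, both intervals are empty and $H_i^T\le\pi_is$.

The iteration $\sigma_i-1$ contributes at most $2N$ to $Z_i(I_i)$. Whether $t\in[\sigma_i,\sigma_i+4N)$ is known before $i_t$ is drawn. Hence

$$\mathbf EZ_i(I_i)\le6N,\qquad\mathbf EZ_i([0,T))\le U. \tag{8}$$

Suppose that $S^T<4s$. Since $H_i^t$ and $S^t$ are nondecreasing, $q_i^t\ge\pi_i/8$ for $\sigma_i\le t\le T$. On $I_i'$, Step 5 then gives

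$$p_i^t\ge\Big(1-\big(1-\tfrac1{4N}\big)^{4N}\Big)\frac{\pi_i}8\ge\frac{\pi_i}{16}.$$

Apply Lemma A.2 on $I_i$ with $\underline p=1/(2N)$ and $\rho=N/U$. Apply it on $I_i'$ with $\underline p=\pi_i/16$ and $\rho=n_i^{-3/2}$. Summing over $i$, we find $S^T\le s+Y_s$, where

$$Y_s=\sum_i\omega_i\Big(\frac NU\Big)\Big[32NU+U\sqrt{4NZ_i(I_i)}\Big]+\sum_i\omega_i(n_i^{-3/2})\Big[\frac{2048\,U^2}{\sqrt{n_i}}+U\sqrt{\frac{32Z_i([0,T))}{\pi_i}}\Big].$$

By (8) and Minkowski's inequality,

$$(\mathbf EY_s^2)^{1/2}\le K:=U^2\Big(37\,\mathcal B(U)+2054\sum_i\varepsilon_i(n_i)\Big),$$

and $K$ does not depend on $s$. The event $2s\le S^T<4s$ forces $Y_s\ge s$, so its probability is at most $K^2/s^2$. If $K=0$, this gives $S^T=0$ almost surely. Otherwise, taking $s=2^jK$ for $j\ge0$ gives

$$\mathbf ES^T\le2K+\sum_{j\ge0}4\cdot2^jK\cdot4^{-j}=10K.$$

Insert this in Lemma A.1 and take the infimum over $(n_i)$. We have $A_T\ge3U^2/8$ and $A_0/A_T\le(4N/U)^2$. Since $\mathcal E$ and $\mathcal B$ are nonincreasing and $U\ge T$, the theorem follows. ∎

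### Hidden Vectors

Both lower bounds use a standard device, for which see [5]. We work on balls of radius $1$. Passing from $f(w)$ to $f(2w)/4$ returns to diameter $1$, preserves admissibility by (3), and divides errors by $4$.

A *hidden vector* is a unit vector in one block with $n_0$ independent random entries $\pm n_0^{-1/2}$. Different hidden vectors are independent, and those in the same block have disjoint supports. We run the method against a simulated oracle that does not use a hidden vector $v$ in any way until it *releases* $v$.

Consider the queries up to and including the one that releases $v$, together with the output if $v$ is never released. These points do not depend on $v$. By Hoeffding's inequality, each has inner product above $\eta$ in absolute value with $v$ with probability at most $2e^{-n_0\eta^2/2}$.

Call the run *regular* if this happens for no hidden vector and no such point. For any fixed $\eta>0$ and large $n_0$, a union bound makes the run regular with probability at least $5/6$. We shall check that on regular runs the simulated answers are the true ones, so that the simulated and true runs coincide. A lower bound on the average error over the random loss then yields a fixed loss with the same bound.

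### Proof of Theorem 3.1

We use the smoothed maximum of [9] in each block. For an integer $k\ge1$, put $\delta=k^{-3/2}/16$ and

$$h(x)=\max_{1\le j\le k}\{\langle v_j,x\rangle-4\delta(j-1)\},\qquad h_\delta(x)=\min_{x'}\Big\{h(x')+\frac{\|x'-x\|^2}{2\delta}\Big\},$$

where $v_1,\dots,v_k$ are hidden vectors. Since $h$ is $1$-Lipschitz, the minimizing $x'$ lies within $\delta$ of $x$, and $h-\delta/2\le h_\delta\le h$. The gradient of $h_\delta$ has norm at most $1$ and is $(1/\delta)$-Lipschitz. By (3), the function $f_i=\frac12\omega_i(\delta)h_\delta$ has modulus at most $\omega_i$. Its initial gap is at most $\omega_i(1)$.

For $l\le k$, the $l$-th query to this block releases $v_l$, and answers are computed from the released pieces only. Take $\eta\le\delta/2$. On a regular run, within distance $2\delta$ of the $l$-th query, each piece $j>l$ minus piece $l$ is at most $\delta+2\sqrt2\,\delta-4\delta<0$. The minimizer $x'$ for the released pieces is therefore a local, hence global, minimizer for $h$. So the answer is correct.

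If the block receives fewer than $k$ queries, then $v_k$ is not released, and

$$h_\delta(\hat w_i)\ge-4\delta k=-\frac1{4\sqrt k}.$$

At the feasible point $-k^{-1/2}\sum_jv_j$ we have $h_\delta\le-1/\sqrt k$. By (3), the error in this block is at least $\frac3{128}\varepsilon_i(k)$.

We now choose $k$ for each block. We may assume that some $\omega_i$ is nonzero, and we put $n_i=0$ when $\omega_i\equiv0$. For the other blocks, $\varepsilon_i(n)/n$ decreases continuously from $\infty$ to $0$. Hence there are $\Lambda>0$ and $n_i>0$ with $\varepsilon_i(n_i)=\Lambda n_i$ and $\sum_in_i=T$. In particular, $\mathcal E(T)\le\Lambda T$.

If $n_i<1/2$, set $f_i=0$. Otherwise use the construction with $k_i=\lceil4n_i\rceil\le6n_i$, so that $\varepsilon_i(k_i)\ge\Lambda n_i/36$ by (3). Let $f(w)=\sum_if_i(w_i)$.

The blocks with $n_i<1/2$ have total $n_i$ at most $N/2\le T/2$. Among the others, those queried at least $k_i$ times have total $n_i$ at most $T/4$. The remaining blocks have total $n_i$ at least $T/4$. On every regular run the error is thus at least

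$$\frac3{128}\cdot\frac\Lambda{36}\cdot\frac T4\ge c\,\mathcal E(T).\qquad∎$$

### Proof of Theorem 3.2

Number the moduli so that $b_i=(N/T)\,\omega_i(N/T)$, and assign them to the blocks by a uniformly random permutation. Note that $k\le17T/N\le N/4$.

For $1\le l\le\lfloor N/(2k)\rfloor$, the blocks carrying the moduli $(l-1)k+1,\dots,lk$ form the $l$-th *chain*. Give its $j$-th member a hidden vector $v_j$, and let $s_j$ be the inner product of $v_j$ with that block of $w$. Put $s_0=1$.

Let $\phi$ vanish on $(-\infty,1/4]$ and have $\phi'(r)=\min\{1,r-1/4\}$ for $r\ge1/4$. The loss $f$ is the sum over the chains of

$$\frac{\theta_l}{2k}\sum_{j=1}^k\phi\big(k(s_{j-1}-s_j)\big),\qquad\theta_l=\min_{(l-1)k<i\le lk}\omega_i(1/k).$$

Moving one member by distance $h$ changes its gradient by at most $\theta_l\min\{1,kh\}$. Each chain has value at most $\theta_l/2$ at the origin, and value zero when all $s_j=1$. By (3), the loss is admissible for the permuted profile.

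If $s_k\le1/4$, Jensen's inequality shows that the chain contributes at least

$$\frac{\theta_l}2\,\phi(3/4)=\frac{\theta_l}{16}\ge\frac{k\,b_{lk}}{16\cdot17^2}, \tag{9}$$

where the last step uses (3) and $k\le17T/N$.

The simulated oracle releases a member when it is queried while it is the first unreleased member of its chain. For a released member, it returns the gradient computed with $s_j=0$ at all unreleased members. For any other block it returns zero.

Take $\eta=1/(4k)$. By locality, a query vanishes on all unreleased members other than the queried block, so the answers for released members are correct. If the queried member stays unreleased, its neighbors in the chain are unreleased too. On a regular run the adjacent arguments of $\phi$ are then at most $1/4$, and the true gradient is zero. All answers on a regular run are therefore correct.

Fix one chain. Condition on the randomness of the method, the hidden vectors, and the positions of the other chains. Given also the positions of the first $j-1$ members, the position of member $j$ is uniform over more than $N/2$ blocks. Until it is released, this member and its successors answer exactly as unused blocks do. The queries up to that time thus follow a sequence that does not depend on its position.

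Call stage $j$ *short* if member $j$ is released within $N/4$ queries after member $j-1$, or after the start when $j=1$. By the preceding paragraph, each stage is short with probability at most $1/2$. If the whole chain is released within $T$ queries, then at most $4T/N\le k/4$ stages are not short. By Markov's inequality applied to the number of short stages, this has probability at most $2/3$.

With probability at least $1/6$, therefore, the run is regular and $v_k$ is never released. In that case (9) applies to the output. Summing over the chains gives

$$\mathbf EF(\hat w)-F^*\ge c\sum_lk\,b_{lk}\ge c\sum_{k\le i\le N/2}b_i\ge\frac c4\sum_{i\ge k}b_i.$$

The last two steps use that $b_i$ is nonincreasing and that $[k,N/2]$ contains at least $N/4$ integers. ∎
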